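\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ag}{\mathrm{ag}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sampling the Potts model with many colours\\ using the local connective constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the $q$-state Potts model with interaction $B$, including proper colourings ($B=0$), in terms of the local connective constant $d$ of the graph. Let $d_c=\sqrt{q\ln q}/(1-B)$ for $B<1$ and $d_c=\ln q/\ln B$ for $B>1$. Throughout, $q$ is large in terms of $\eps>0$ and, when $B<1$, of $B$. We prove that on every graph the influence of a boundary is at most the generating function of self-avoiding walks evaluated at $(1+\eps)/d_c$. For graphs of bounded degree we obtain the following.
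\begin{enumerate}[(a)]
\item There is an FPRAS whenever $d\le(1-\eps)d_c$.
\item For $B<1$, approximate counting is NP-hard when $d\ge(1+\eps)d_c$ and the radius defining $d$ is even and large. For colourings this places the threshold at $q=(1+o(1))d^2/(2\ln d)$.
\item Glauber dynamics mixes in $O(n\log n)$ steps when $d\le d_c/101$. For colourings we also assume that the graph is $q/2$-degenerate.
\end{enumerate}
The number of colours needed does not depend on the maximum degree or on the radius. In this setting spectral independence can fail under pinnings, and our proofs rely on colour symmetry instead.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The \emph{Potts model} on a finite graph $G=(V,E)$ with $n$ vertices has two parameters, a number of colours $q$ and an interaction $B\ge0$, $B\ne1$. It gives each $\sigma\in[q]^V$ the probability
\[
\mu(\sigma)=\frac1Z\,B^{\#\{uv\in E\,:\,\sigma(u)=\sigma(v)\}},
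\]
where $Z$ is the \emph{partition function}. The model is \emph{ferromagnetic} for $B>1$ and \emph{antiferromagnetic} for $B<1$. At $B=0$ it is the uniform distribution on proper $q$-colourings. We are interested in sampling from $\mu$ and in approximating $Z$.

For the hard-core model on graphs of maximum degree $\Delta$, Weitz \cite{Weitz} and Sly \cite{Sly} (see also \cite{SlySun}) showed that these tasks become hard at the uniqueness threshold of the $\Delta$-regular tree. Sinclair, Srivastava, \v Stefankovi\v c and Yin \cite{SSSY} proved that Weitz's algorithm only needs a bound on the \emph{connective constant}, the growth rate of self-avoiding walks. Efthymiou \cite{Eft} obtained $O(n\log n)$ mixing of Glauber dynamics for the hard-core and Ising models from a local version of this quantity. If $\pi(v,k)$ counts the self-avoiding walks of length $k$ from $v$, the \emph{radius-$k$ connective constant} is $\max_v\pi(v,k)^{1/k}$. For $d\ge1$, we write $\cG(\Delta,k,d)$ for the graphs of maximum degree at most $\Delta$ in which it is at most $d$. These results suggest that $d$ can replace $\Delta-1$ in the critical value.

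For the Potts model the picture in terms of $\Delta$ is now quite complete. When $B<1$, the critical degree is about $q/(1-B)$. Galanis, \v Stefankovi\v c and Vigoda \cite{GSV} proved hardness above it for even $q$. Boban et al.\ \cite{Boban} proved optimum mixing almost up to it for large $\Delta$, and Mizgerd \cite{Miz} proved rapid mixing for colourings with $q\ge\Delta+2$. For $B>1$, see \cite{BGP}.

Much less is known in terms of $d$. Li and Yang \cite{LY} give an FPTAS for $B>0$ and $d<(1+B)/|1-B|$. Their result allows external fields, unbounded degrees and a weaker notion of connective constant. However, it gains nothing from having many colours, and it excludes $B=0$. Yin and Zhang \cite{YZ} treat colourings under a weighted condition on walks which is suited to $G(n,d/n)$. To our knowledge, no number of colours depending only on $d$ was known to suffice for sampling colourings.

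We determine the critical value of $d$, asymptotically in $q$. Let
\[
d_c=d_c(q,B)=\begin{cases}\sqrt{q\ln q}\,/(1-B)&\text{if }0\le B<1,\\ \ln q/\ln B&\text{if }B>1.\end{cases}
\]
In Theorems \ref{thm:saw}--\ref{thm:hard}, \emph{$q$ is large} means that $q\ge q_0(\eps)$ if $B>1$, and that $q\ge q_0(\eps,B)$ if $B<1$. The bound $q_0$ never depends on $\Delta$, $k$ or the graph.

Our first result holds on every graph. It is a counterpart of Fisher's self-avoiding walk bound for the Ising model \cite{Fisher}.

\begin{theorem}\label{thm:saw}
Let $\eps\in(0,1)$ and let $q$ be large. For any graph $G$ with $Z>0$, any $\Lambda\subset V$, any two feasible pinnings $\tau_0,\tau_1$ of $\Lambda$ and any $v\notin\Lambda$, we have
\[
\|\mu_v^{\tau_0}-\mu_v^{\tau_1}\|_{\tv}\le\sum\nolimits_P\Big(\frac{1+\eps}{d_c}\Big)^{|P|},
\]
where $P$ varies over the self-avoiding walks from $v$ that end at their first visit to $\Lambda$.
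\end{theorem}

On $\cG(\Delta,k,d)$ with $d\le(1-\eps)d_c$, the right side decays exponentially in the distance from $v$ to $\Lambda$. For both signs of the interaction, the value $d_c$ is asymptotically best possible; see Proposition \ref{prop:trees}. The same range of $d$ is tractable.

\begin{theorem}\label{thm:alg}
Let $\eps\in(0,1)$, let $B$ be rational and let $q$ be large. For any fixed $\Delta,k\ge1$ and $1\le d\le(1-\eps)d_c$, there is an FPRAS for $Z$ on $\cG(\Delta,k,d)$. When $Z>0$, one can also sample from $\mu$ within total variation distance $\delta$ in time polynomial in $n$ and $1/\delta$.
\end{theorem}

The exponent of the polynomial depends on the fixed parameters. For the antiferromagnet, Theorem \ref{thm:alg} is tight.

\begin{theorem}\label{thm:hard}
Let $\eps\in(0,1)$, let $B\in[0,1)$ be rational and let $q$ be large. There are $k_0=k_0(\eps)$, $\Delta$ and $c>0$ such that, for every even $k\ge k_0$ and every $d\ge(1+\eps)d_c$, it is NP-hard to approximate $Z$ within a factor $2^{cn}$ on $\cG(\Delta,k,d)$.
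\end{theorem}

So the principle that $d$ replaces the degree fails for the antiferromagnet: the critical value drops from $q/(1-B)$ to $\sqrt{q\ln q}/(1-B)$. For colourings, the computational threshold is $q=(1+o(1))d^2/(2\ln d)$, rather than $q\approx d$. We make no hardness claim for $B>1$.

\subsection{Results for Glauber dynamics}
Within a constant factor of $d_c$, we extend the optimum mixing bounds of \cite{Eft} to the Potts model.

\begin{theorem}\label{thm:mix}
There is an absolute constant $q_1$ such that the following holds for $q\ge q_1$, $\Delta,k\ge1$ and $1\le d\le d_c/101$. Let $G\in\cG(\Delta,k,d)$. If $B=0$, assume also that $G$ is $q/2$-degenerate. Then Glauber dynamics for $\mu$ has mixing time at most $Cn\log n$, where $C=C(q,B,\Delta,k)$.
\end{theorem}

The degeneracy assumption is automatic when $k\le q/2$. Some such assumption is needed, since for large $k$ the graph may contain $K_q$, on which the dynamics is frozen. We do not know whether optimum mixing persists up to $(1-\eps)d_c$.

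The closest earlier result is due to Hayes, Vera and Vigoda \cite{HVV}. They sample colourings with $O(\Delta/\log\Delta)$ colours when the spectral radius of the adjacency matrix is small. In Theorem \ref{thm:mix}, both $\Delta$ and the spectral radius may be arbitrarily large compared with $q$.

\subsubsection*{Notation}
We write $\sigma_A$ for the restriction of $\sigma$ to $A$, and $\mu^\tau_v$ for the marginal at $v$ given the pinning $\tau$. The expected entropy and variance of $f$ given $\sigma_{V\setminus A}$ are $\mu[\Ent_Af]$ and $\mu[\Var_Af]$.

\section{Approach}

The analysis in \cite{Eft} establishes spectral independence under every pinning. For colourings this property is false. Take a long path with $q-2$ leaves at each vertex. Its radius-$k$ connective constant tends to $1$ as $k$ grows. Yet pinning the leaves can leave two colours for the path, which makes its ends perfectly correlated.

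We use colour symmetry instead. Any set of vertices, once cut off from the rest, shows a uniformly random colour at each of its vertices. This holds however complicated the set is inside.

\subsubsection*{Where $d_c$ comes from:}
A ferromagnetic edge ties its ends together when $B$ exceeds about $q$. This suggests giving it the weight $\ln B/\ln q$. For $B<1$, a path of length two acts as a ferromagnetic edge with interaction about $1+(1-B)^2/q$. Hence $d_c^2$ parallel paths tie two vertices together, and each edge should have weight $1/d_c$. Such bundles of paths also appear in the planar hardness proof of Guo and Zhang \cite{GZ}.

\subsubsection*{Exposing two copies:}
We take two independent copies of $\mu$ and remove edges in an adaptive order. If the weights on some set of vertices dominate a random spanning tree, we merge the set and record a sample of that tree. Otherwise a convexity argument shows that most vertices are almost uncorrelated with every other vertex. We can then delete edges near such a vertex, at a small risk of a merge. The recorded edges form a forest which contains any given edge set with probability at most the product of its weights. Undoing the process exchanges the two copies by a sequence of small moves.

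Several ingredients are classical. The deletion step is modelled on the Edwards--Sokal coupling \cite{ES}. Exchanging two copies on clusters goes back to van den Berg \cite{vdB}, and Poincar\'e inequalities were derived from disagreement percolation in \cite{CRV}. The convexity argument uses the tree-reweighted bound of \cite{WJW}. We pass from a weak Poincar\'e inequality to an algorithm by annealing, as in \cite{HMRW}.

\subsubsection*{Eliminating clusters:}
Mixing from a worst-case start requires control of some worst-case pinnings. We sum out bounded clusters in boundedly many rounds and track second differences of the effective Hamiltonian, in the spirit of Otto and Reznikoff \cite{OR}. Only the vertices that remain at some stage are ever pinned. We obtain entropy factorisation by adapting Marton's use of Dobrushin's comparison argument \cite{Marton} to this ordering.

\section{Interpolation and entropy factorisation}\label{sec:tech}

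Given edge weights $y\ge0$, a random edge set $F$ is \emph{$y$-spread} if $\Pr[J\subseteq F]\le\prod_{e\in J}y_e$ for every edge set $J$. A number $y$ stands for constant weights.

\begin{theorem}\label{thm:route}
Let $\eps\in(0,1)$, let $q$ be large and let $\bar x=(1+\eps)/d_c(q,B)$. Let $\mu$ be the Potts model on any graph, with an interaction $B'$ between $B$ and $1$, and assume $Z>0$. There are random configurations $\sigma_0,\dots,\sigma_n$ and $\bar x$-spread random forests $F_1,\dots,F_n$ such that:
\begin{enumerate}[(a)]
\item each $\sigma_t$ has law $\mu$, and $\sigma_0,\sigma_n$ are independent;
\item the vertices at which $\sigma_{t-1}$ and $\sigma_t$ differ lie in one component of $F_t$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:ent}
Under the assumptions of Theorem \ref{thm:mix}, there is $C=C(q,B,\Delta,k)$ such that $\Ent_\mu f\le C\sum_{v\in V}\mu[\Ent_vf]$ for all $f\ge0$.
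\end{theorem}

\section{Structure of the paper}
Section \ref{sec:prelim} collects standard tools. Theorems \ref{thm:route} and \ref{thm:ent} are proved in Sections \ref{sec:route} and \ref{sec:ent}, which are independent of each other. Section \ref{sec:main} derives Theorems \ref{thm:saw}, \ref{thm:alg} and \ref{thm:mix}. Section \ref{sec:hard} contains the lower bounds.

\section{Preliminaries for the analysis}\label{sec:prelim}

\subsection{Glauber dynamics}
One step of Glauber dynamics chooses a uniformly random vertex and resamples its colour from $\mu$ given all the other colours. The mixing time is the number of steps needed to come within total variation distance $1/4$ of $\mu$ from the worst start.

\subsection{Local connective constant}
Cutting a walk into pieces of length $k$ shows that every $G\in\cG(\Delta,k,d)$ satisfies
\begin{equation}\label{eq:saw}
\pi(v,\ell)\le\Delta^kd^\ell\qquad\text{for all $v$ and $\ell$}.
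\end{equation}

\subsection{Spread forests}
For edge weights $y$ on a multigraph with vertex set $X$, let $y(S)$ be the total weight of the edges inside $S\subseteq X$.

\begin{lemma}\label{lem:trees}
\begin{enumerate}[(a)]
\item If $y(S)\le|S|-1$ for all nonempty $S$, then $y$ is a convex combination of indicator vectors of forests.
\item If in addition $y(X)=|X|-1$, there is a $y$-spread random spanning tree.
\item If every cut has weight at least $2$, there is a $y$-spread random spanning tree.
\end{enumerate}
\end{lemma}

Part (a) is Edmonds' description of the forest polytope. Part (b) is the negatively correlated rounding of Chekuri, Vondr\'ak and Zenklusen \cite{CVZ}. In (c), $y$ dominates a point of the spanning tree polytope by the theorem of Tutte and Nash-Williams, so (b) applies. See \cite[Chapters 50--51]{Sch} for these polyhedral facts.

\begin{lemma}\label{lem:tail}
Let $F$ be $\bar x$-spread and let $\chi\ge\max_v\sum_{\ell\ge0}\pi(v,\ell)\bar x^\ell$. The component $C_v$ of $v$ in $F$ satisfies $\Pr[|C_v|>\ell]\le2e^{-\ell/(4\chi^2)}$.
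\end{lemma}
\begin{proof}
This is the tree-graph argument of Aizenman and Newman \cite{AN}. If $v_1,\dots,v_s\in C_v$, then $F$ contains $2s-1$ edge-disjoint paths, possibly trivial, which join $v,v_1,\dots,v_s$ in the shape of one of $(2s-3)!!$ binary trees. Summing over the paths gives $\E|C_v|^s\le(2s-3)!!\,\chi^{2s-1}\le s!\,(2\chi^2)^s$. Hence $\E e^{|C_v|/(4\chi^2)}\le2$.
\end{proof}

\section{Proof of Theorem \ref{thm:route} -- exposing two copies}\label{sec:route}

Here $G$ may be any loopless multigraph. Set
\[
\eta=\eps/32,\qquad\kappa=(1-\eta)\ln q,\qquad p=q^{-\eta/2},\qquad\gamma=\kappa^{-2}.
\]
Until Section \ref{sec:ferro} we assume $B<1$, and we let
\[
\theta=1-B,\qquad x=\theta/\sqrt{\kappa q},\qquad m=8/x.
\]
Note that $(1+\eta)(1+10\eta)x\le\bar x$. Implicit constants depend only on $\eta$.

\subsection{States}
Let $\Gamma$ be the group of permutations of $[q]^2$ generated by $S_q\times S_q$ and the \emph{flip} $(c,c')\mapsto(c',c)$. For $z,z'\in[q]^2$, let $\ag(z,z')$ be the number of coordinates in which they agree. A \emph{state} $s$ consists of the following.
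\begin{enumerate}[(i)]
\item A forest $F\subseteq E$, and disjoint vertex sets called \emph{nodes}, each contained in a component of $(V,F)$.
\item A set of \emph{live} edges of $G$, each joining two different nodes. Live edges may belong to $F$. Degrees and adjacency refer to live edges, and a \emph{bundle} is the set of all live edges between two given nodes.
\item For each node $i$, a finite set of \emph{spins} with an action of $\Gamma$ and an invariant probability measure $\nu_i$. Each live edge at $i$ has a \emph{label} at $i$, which is an equivariant map from the spins to $[q]^2$.
\item A division of the nodes into \emph{active} and \emph{passive} ones. One active node is the \emph{root}. Passive nodes are pairwise non-adjacent and have degree at most $m$. Passive nodes of degree $0$ are discarded.
\end{enumerate}
A live edge with labels $z,z'$ has weight $W_e=(B')^{\ag(z,z')}$. We require $\prod_i\nu_i\prod_eW_e$ to have positive mass. We write $\mu_s$ for its normalised marginal on the active nodes, which is $\Gamma$-invariant.

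To \emph{merge} some nodes is to replace them by one active node, which is the root if one of them was. Its spin is the tuple of their spins. Its measure is proportional to the product of their measures and of the weights of the edges between them. These edges cease to be live.

Let $D_e=1-W_e$, so $0\le D_e\le\theta\,\ag(z,z')$. Let $\E_i$ denote integration over $\nu_i$ with all other spins fixed. Under $\nu_i$ each label is uniform on $[q]^2$. Moreover, two given coordinates of labels take two given distinct colours with probability at most $1/(q(q-1))$. So, for distinct live edges $e,f$ at $i$ whose labels at the other ends are $z_e,z_f$,
\begin{equation}\label{eq:sym}
\E_iD_e=\alpha,\qquad\E_i[D_eD_f]\le\kappa x^2\big(\ag(z_e,z_f)+6/q\big).
\end{equation}
Here $\alpha\le2\theta/q$ is a constant. In particular $\alpha/x\le2\sqrt{\kappa/q}\le p$ and $\kappa m\alpha=o(1)$. A passive node $a$ contributes to $\mu_s$ the factor
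\[
g_a=\E_a\prod\nolimits_{e\text{ at }a}(1-D_e)\ \ge\ 1-m\alpha\ \ge\ 1/2.
\]

\subsection{Dense sets and free nodes}
We define a weighted multigraph of \emph{links} on the active nodes.
\begin{itemize}
\item A live edge between active nodes is called \emph{direct}. It is a link of weight $x$.
\item A \emph{wedge} is a pair of edges from a passive node $a$ to two different nodes. It is a link between those nodes. Its weight is $x^2$ if $\deg a\le\eta/x$, and then we call $a$ \emph{small}. Otherwise its weight is $\eta x^2$.
\end{itemize}
Write $y_\lambda$ for the weight of a link $\lambda$, and $\ag_\lambda$ for the agreement of its two labels at active nodes. A set $S$ of at least two active nodes is \emph{dense} if $y(S)\ge|S|-1$. An active node is \emph{free} if $\E_{\mu_s}\ag(z,z')\le p$ for each of its labels $z$ and each label $z'$ at another active node.

\begin{lemma}\label{lem:free}
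If there is no dense set, then more than half of the active nodes are free and have at most $m$ direct edges.
\end{lemma}
\begin{proof}
Let $N$ be the number of active nodes. The links have total weight less than $N$. So fewer than $N/4$ nodes have more than $m$ direct edges. It remains to show that fewer than $N/4$ nodes are not free.

We first compare $\mu_s$ with a product measure. For a bundle $\mathcal B$ between a passive node $a$ and a node $i$, let $u_{\mathcal B}=1-\E_a\prod_{e\in\mathcal B}(1-D_e)$. This is an invariant function of the spin of $i$, and $u_{\mathcal B}\le\alpha|\mathcal B|$. Multiplying $\nu_i$ by all such factors $1-u_{\mathcal B}$ and normalising gives an invariant measure $\tilde\nu_i$. With respect to $\tilde\nu=\prod_i\tilde\nu_i$, the density of $\mu_s$ is proportional to
\[
\prod\nolimits_{e\text{ direct}}W_e\ \prod\nolimits_aR_a,\qquad\text{where }R_a=g_a\Big/\prod\nolimits_{\mathcal B\text{ at }a}(1-u_{\mathcal B}).
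\]
Let $\omega_a$ be the number of wedges at $a$. Apply Bonferroni's inequalities, over the bundles at $a$, to the numerator and the denominator of $R_a$. They give
\[
-4\alpha^2\omega_a\le\ln R_a\le\frac1{1-m\alpha}\sum\nolimits_{\text{wedges }\{e,f\}\text{ at }a}\E_a[D_eD_f].
\]
We use this for the small nodes, which have at most $N/x^2$ wedges in total.

If $a$ is not small, let $\mathcal B$ be its largest bundle and $r=|\mathcal B|$. The numerator and denominator of $R_a$ both lie between $1-u_{\mathcal B}-\alpha(\deg a-r)$ and $1-u_{\mathcal B}$. Also $2\omega_a\ge(\deg a)(\deg a-r)$. Therefore $|\ln R_a|\le2\alpha(\deg a-r)\le4\alpha x\omega_a/\eta$. These nodes have at most $N/(\eta x^2)$ wedges, so the bounds sum to $O(N\alpha/x)$.

Every nonempty set of active nodes contains a node with at most $2/x$ direct edges inside the set. Integrating out such nodes one at a time gives $\E_{\tilde\nu}\prod_{e\text{ direct}}W_e\ge e^{-2\alpha N/x}$. Combining these estimates with \eqref{eq:sym} and $W_e\le1$, we get
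\begin{equation}\label{eq:density}
\frac{d\mu_s}{d\tilde\nu}\le\exp\Big(Nq^{-1/3}+(\kappa+1)\sum\nolimits_\lambda y_\lambda\ag_\lambda\Big).
\end{equation}

Suppose that at least $N/4$ nodes are not free. For each of them, choose a pair of labels that witnesses this, and regard it as an extra link. The extra links contain a forest $T_0$ with at least $N/8$ links. By Lemma \ref{lem:trees}(a), the vector $((\kappa+1)y+\ind_{T_0})/(\kappa+2)$ is a convex combination of forests. For any forest $T$ of links, integrating out leaves gives
\[
\E_{\tilde\nu}\exp\Big((\kappa+2)\sum\nolimits_{\lambda\in T}\ag_\lambda\Big)=\Big(1+\frac{e^{\kappa+2}-1}q\Big)^{2|T|}\le\exp(2e^2Nq^{-\eta}).
\]
Jensen's inequality, \eqref{eq:density} and H\"older's inequality now yield
\[
e^{pN/8}\le\E_{\mu_s}\exp\Big(\sum\nolimits_{\lambda\in T_0}\ag_\lambda\Big)\le\exp(Nq^{-1/3}+2e^2Nq^{-\eta}).
\]
This is false for large $q$.
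\end{proof}

\subsection{The three steps}
Each step takes a state $s$ to a possibly random state $s'$. To \emph{record} an edge is to add it to $F$, unless it is already there or would close a cycle.

\subsubsection*{Contraction:}
Let $S$ be a minimal dense set. Scale down the weights inside $S$ to total $|S|-1$. Lemma \ref{lem:trees}(b) then gives a $y$-spread random spanning tree $T$ of links on $S$. Choose a top node of $T$, so that each link of $T$ has a child end and a parent end. \emph{Select} the following edges:
\begin{itemize}
\item all direct edges of $T$;
\item the edge at the child end of every wedge of $T$;
\item for each passive node used by $T$, the edge at the parent end of just one of its wedges in $T$, chosen so that this parent end is closest to the top.
\end{itemize}
The selected edges join each node of $S$, other than the top one, to a node closer to the top. So they connect $S$. Record them and merge the nodes of $S$. Passive nodes stay passive.

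\subsubsection*{Exposure:}
Let $a$ be a passive node adjacent to a free node $b$. Number the edges at $a$ as $1,\dots,h$, so that each bundle is an interval and the bundle to $b$ is $\{h'+1,\dots,h\}$. Let $t=h-h'$ and
\[
g_{[j]}=\E_a\prod\nolimits_{l\le j}(1-D_l),\qquad f_{ij}=\E_a\Big[D_iD_j\prod\nolimits_{l<i}(1-D_l)\Big]\quad(i<j).
\]
Since $\prod_{l<j}(1-D_l)=1-\sum_{i<j}D_i\prod_{l<i}(1-D_l)$, we have $g_{[j]}=g_{[j-1]}-\alpha+\sum_{i<j}f_{ij}$. With $\rho=t\alpha/(1-h'\alpha)$, this gives
\begin{equation}\label{eq:mixture}
g_a=(1-\rho)\,g_{[h']}+\rho\sum_{i<j\le h'}f_{ij}+\sum_{j>h'}\sum_{i<j}f_{ij}.
\end{equation}
All terms are nonnegative. Choose one of them with probability $\E_{\mu_s}[\text{term}/g_a]$.
\begin{itemize}
\item For the first term, delete the bundle to $b$ from the live edges.
\item For the term $(i,j)$, delete the edges $l>i$ with $l\ne j$. Record $j$ and then $i$. Merge $a$ with the other ends of $i$ and $j$, using the weights $D_i,D_j$ in place of $W_i,W_j$.
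\end{itemize}
By \eqref{eq:mixture}, $\mu_s$ is the mixture of the measures $\mu_{s'}$, restricted to the spins that are active in $s$. The same is trivially true of a contraction.

\subsubsection*{Retirement:}
Let $a$ be an active node other than the root, with degree at most $m$ and no passive neighbour. Make $a$ passive. Then $\mu_{s'}$ is a marginal of $\mu_s$.

\medskip
A state is \emph{terminal} if the root is its only node. Every other state admits a step. Indeed, suppose there is no dense set. If there are at least two active nodes, Lemma \ref{lem:free} gives a free node other than the root with at most $m$ direct edges. Either it has a passive neighbour or it can retire. If the root is the only active node, it is free and has a passive neighbour.

Each step decreases the number of live edges plus active nodes, and no step increases the number of active nodes. Also, the bundle of an edge that stays live never shrinks.

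\subsection{The potential}
For a live edge $e$ in a bundle of size $r$, let
\[
\xi_e=x\big(1+10\eta-\min\{rx,\eta\}-\eta\min\{rx,8\}\big)\ \in\ [(1+\eta)x,\ (1+10\eta)x].
\]
No step increases $\xi_e$. Fix $J\subseteq E$. Call $J$ \emph{viable} if $J\cup F$ is acyclic and every edge of $J\setminus F$ is live. For a passive node $a$, let $J_a$ be the set of edges of $J\setminus F$ at $a$. Set $\phi_a=1$ if $J_a=\emptyset$, and otherwise
\[
\phi_a=\prod_{e\in J_a}\xi_e+\gamma\Big(1+\frac{\deg a}m\Big)\Pi_a,\qquad\text{where }\Pi_a=\prod_{e\in J_a}(1+\eta)\xi_e.
\]
Finally, let
\[
\Phi_J(s)=\ind\{J\text{ is viable}\}\prod_{e\in J\setminus F\text{ direct}}(1+\eta)\xi_e\ \prod_{a\text{ passive}}\phi_a.
\]
A set that is not viable never becomes viable.

\begin{lemma}\label{lem:pot}
For a contraction or an exposure, $\E\,\Phi_J(s')\le\Phi_J(s)$.
\end{lemma}
\begin{proof}
We may assume that $J$ is viable in $s$.

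\emph{Contraction.} The ratio $\Phi_J/\prod_{e\in J\setminus F}\xi_e$ cannot increase in this step. So it suffices to prove that
\begin{equation}\label{eq:contr}
\E\Big[\ind\{J\text{ is viable in }s'\}\prod\nolimits_{e\in J\setminus F'}\xi'_e\Big]\le\prod\nolimits_{e\in J\setminus F}\xi_e,
\end{equation}
where primes refer to $s'$.

Let $e$ join a passive node $a$ to $S$. Let $c_e$ be the total weight of the wedges inside $S$ that contain $e$. If the bundle of $e$ grows from size $r$ to size $r'$, then $c_e$ is $r'-r$ times the weight of a wedge at $a$. We have $r'x\le8$, and $r'x\le\eta$ if $a$ is small. Hence
\[
c_e\le\xi_e-\xi'_e\qquad\text{and}\qquad c_e\le8\eta x.
\]

For $J$ to stay viable, each direct edge of $J\setminus F$ inside $S$ must be selected. If $J_a$ has $j\ge2$ edges to $S$, all of them must be selected as well, since one that is not would close a cycle. If $J_a$ has exactly one edge $e$ to $S$, its factor in \eqref{eq:contr} is at most $\xi'_e+\ind\{e\text{ is selected}\}$.

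Expand the product, and sum over the links of $T$ through which the edges are selected. At each passive node, at most one wedge supplies two selected edges. Since $T$ is spread, the resulting bound factorises as follows.
\begin{itemize}
\item A direct edge contributes $x\le\xi_e$.
\item A single edge of $J_a$ contributes $\xi'_e+c_e\le\xi_e$.
\item A group of $j\ge2$ edges of $J_a$ contributes at most $(8\eta x)^j+\binom j2x^2(8\eta x)^{j-2}$. As $\eta\le1/32$, this is at most $((1+\eta)x)^j$.
\end{itemize}
This proves \eqref{eq:contr}.

\emph{Exposure.} The factors of $\Phi_J$ that do not come from edges at $a$ cannot increase. So we may assume $J_a\ne\emptyset$. Let $I=1$ if $J_a$ meets the bundle to $b$, and $I=0$ otherwise. If the first term of \eqref{eq:mixture} is chosen, $\phi_a$ drops by $\gamma(t/m)\Pi_a$ when $I=0$, and $J$ ceases to be viable when $I=1$. In both cases we save at least $\gamma(t/m+I)\Pi_a$.

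If the term $(i,j)$ is chosen, $J$ stays viable only if $J_a\subseteq\{1,\dots,i\}\cup\{j\}$. In that case $\phi_a$ is replaced by at most $\Pi_ax^{-u}$, where $u$ is the number of edges of $J_a$ added to $F$. Among these viable pairs, $j\in J_a$ forces $j=\max J_a$. Given $j$, having $i\in J_a$ forces $i=\max(J_a\setminus\{j\})$. So summing $x^{-\ind\{i\in J_a\}}$ over $i$ gives at most $m+1/x=9/x$, and likewise for $j$. We now bound the sum of probability times $x^{-u}$, using $g_a\ge1/2$ and \eqref{eq:sym}.
\begin{itemize}
\item A term with $j\le h'$ has probability $O(\rho\kappa x^2)$. These terms contribute $O(\rho\kappa)=O(\kappa\alpha t)$.
\item A term with $i\le h'<j$ has probability $O(\kappa px^2)$, because $b$ is free. These terms contribute $O(\kappa px)(t+I/x)$.
\item If $h'<i<j$, the edge $i$ is parallel to $j$ and is not added. Since $\sum_if_{ij}\le\alpha$, these terms contribute at most $2\alpha(t+I/x)$.
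\end{itemize}
As $\alpha\le px$, the total is $O(\kappa p)(t/m+I)$. This is at most $\gamma(t/m+I)$ for large $q$.
\end{proof}

\subsection{Undoing the steps}
Let $s$ have $N$ active nodes. A \emph{route} for $s$ consists of random spin configurations $X_0,\dots,X_N$ on the active nodes and random forests $F_1,\dots,F_N\supseteq F$, such that:
\begin{itemize}
\item each $X_t$ has law $\mu_s$;
\item the nodes at which $X_{t-1}$ and $X_t$ differ lie in one component of $F_t$;
\item $\Pr[J\subseteq F_t]\le\Phi_J(s)$ for all $J$ and $t$.
\end{itemize}
For a terminal state, any coupling $(X_0,X_1)$ of $\mu_s$ with itself is a route, with $F_1=F$.

\begin{lemma}\label{lem:route}
Choose such a coupling for every terminal state. Then every state has a route in which the spins of the root in $(X_0,X_1)$ are inherited from a random terminal coupling. If $X_1$ is the flip of $X_0$ in every terminal coupling, then $X_N$ is the flip of $X_0$.
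\end{lemma}
\begin{proof}
We use induction on the number of live edges plus active nodes. Suppose that $s$ admits a contraction or an exposure. Draw $s'$, take its route, and keep only the spins that are active in $s$. If the route is too short, repeat its last configuration, with the forest of $s'$. Lemma \ref{lem:pot} gives the bound on the forests.

Now suppose that $a$ retires, and take a route $X_0,\dots,X_{N-1}$ for $s'$ with forests $F'_t$. Given the other active spins, the spin of $a$ has law proportional to $\nu_a\prod_{e\text{ at }a}(1-D_e)$. By \eqref{eq:sym}, changing the labels at the other ends of $j$ edges moves this law by at most $4j\alpha$ in total variation.

Conditionally on the whole route, extend each $X_t$ to $a$ using this law, and couple consecutive extensions optimally. If the spin of $a$ changes at time $t$, choose a uniformly random edge from $a$ to a changed node and record it in $F'_t$. Call the resulting forest $F_t$. At most one edge is chosen, and any given edge is chosen with conditional probability at most $4\alpha$. Append one more configuration, with forest $F$, by setting the spin of $a$ to the flip of its value in $X_0$ if we are in the flip case, and by repeating $X_{N-1}$ otherwise. It has law $\mu_s$, since $\mu_s$ is invariant.

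Let $J$ be viable with $r$ edges of $J\setminus F$ at $a$. If $r=0$, then $\Pr[J\subseteq F_t]\le\Phi_J(s')=\Phi_J(s)$. If $1\le r\le m$, then
\begin{align*}
\Pr[J\subseteq F_t]&\le\Phi_J(s')+4\alpha\sum\nolimits_{e\in J_a}\Phi_{J\setminus\{e\}}(s')\\
&\le\big((1+\eta)^{-r}+2\gamma\big)\big(1+4r\alpha/x\big)\,\Phi_J(s).
\end{align*}
For large $q$ we have $(1+\eta)^{-r}(1+4r\alpha/x)\le1-\eta/4$. We also have $2\gamma(1+4m\alpha/x)\le2\gamma(1+64\kappa/\theta)\le\eta/4$. So the right side is at most $\Phi_J(s)$. Finally, $F_t$ is a forest that contains $F$ and otherwise only live edges, so it contains no set that is not viable.
\end{proof}

\subsection{The ferromagnetic case}\label{sec:ferro}
For $B>1$, let $x=\ln B/\kappa$, so that $x\le\bar x$. Only isolated nodes retire, so there are no passive nodes and no wedges. We use $\Phi_J=\ind\{J\text{ is viable}\}\,x^{|J\setminus F|}$.

Since $1\le W_e\le e^{\kappa x\,\ag_e}$, inequality \eqref{eq:density} holds with $\tilde\nu_i=\nu_i$. Hence, if there is no dense set, more than three quarters of the nodes are free. Contraction is as before, and Lemma \ref{lem:pot} for it is immediate from the spread property of $T$.

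Exposure now applies to a live edge $e$ at a free node. Write $W_e=1+(W_e-1)$. For the first term, delete $e$. For the second, record $e$ and merge its ends, using the weight $W_e-1$. The second term has probability
\[
\E_{\mu_s}[1-1/W_e]\le\kappa x\,\E_{\mu_s}\ag_e\le\kappa px\le x.
\]
So Lemma \ref{lem:pot} holds. In Lemma \ref{lem:route}, a retiring node changes only in the appended move, so that lemma holds too.

\subsection{Proof of Theorem \ref{thm:route}}
Start from the state with $F=\emptyset$ and all edges live, in which each vertex is an active node whose spin and labels are one uniform element of $[q]^2$. Then $\mu_s=\mu\otimes\mu$ and $\Phi_J(s)\le\bar x^{|J|}$. Apply the flip case of Lemma \ref{lem:route}, and let $\sigma_t$ be the first coordinate of $X_t$. Then $\sigma_n$ is the second coordinate of $X_0$, which is independent of $\sigma_0$. \hfill$\square$

\section{Proof of Theorem \ref{thm:ent} -- eliminating clusters}\label{sec:ent}

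We reset the parameters. Let $x=100/d_c$, so that $xd\le100/101$. By \eqref{eq:saw}, there is $R=R(\Delta,k)$ with $\pi(v,R)x^R<1$ for all $v$. A quantity is \emph{bounded} if it is at most a function of $q,B,\Delta,k$.

\subsection{Clusters and layers}
We maintain a set $U$ of remaining vertices and symmetric weights $w(i,j)$ on pairs of distinct vertices of $U$. Initially $U=V$ and $w(i,j)=x\ind\{ij\in E\}$. We extend $w$ additively to pairs of disjoint sets, and call $w(A,U\setminus A)$ the \emph{cut} of $A$.

A nonempty set $A\subseteq U$ is \emph{reducible} if its cut is at most $4$ and $w(X,A\setminus X)\ge2$ for every nonempty proper subset $X$. To \emph{eliminate} $A$ is to remove it from $U$ and to replace the weights by
\[
w'(i,j)=w(i,j)+\tfrac15w(i,A)\,w(j,A).
\]
An eliminated set is called a \emph{cluster}. Elimination does not increase the cut of any set disjoint from $A$, so such a set stays reducible if it was before.

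Every nonempty set with cut at most $4$ contains a reducible set. Indeed, take a minimal such subset $A$. For a nonempty proper subset $X$ of $A$, the cuts of $X$ and $A\setminus X$ both exceed $4$, and they sum to at most $4+2w(X,A\setminus X)$.

\begin{lemma}\label{lem:lift}
At any stage, there is no $w$-spread random path in $U$ that starts at a fixed vertex $v$ and always ends at distance at least $R$ from $v$ in $G$.
\end{lemma}
\begin{proof}
Initially this holds because $\pi(v,R)x^R<1$. So it suffices to turn a $w'$-spread path in $U\setminus A$ into a $w$-spread path in $U$ with the same ends.

Write $a_i=w(i,A)$. Mark each edge $ij$ of the path independently as \emph{new} with probability $a_ia_j/(5w'(i,j))$. If there are new edges, let $i$ be the start of the first one and $j$ the end of the last one. Pick $u,u'\in A$ with probabilities $w(i,u)/a_i$ and $w(j,u')/a_j$. Replace the segment from $i$ to $j$ by the edge $iu$, the path from $u$ to $u'$ in an independent $w$-spread spanning tree of $A$, and the edge $u'j$. The tree exists by Lemma \ref{lem:trees}(c).

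Consider a set $J$ of edges that may lie in the resulting path. Its edges inside $A$, or inside $U\setminus A$, contribute their weights $w$. It has at most two other edges, and their ends outside $A$ are distinct ends of new edges. For one such edge $iu$, summing over the new edges at $i$ gives the factor $\frac45w(i,u)$. For two such edges $iu$ and $ju'$, the factor is at most $(\frac15+\frac{16}{25})\,w(i,u)w(j,u')$. So the new path is $w$-spread.
\end{proof}

By Lemmas \ref{lem:trees}(c) and \ref{lem:lift}, a reducible set has diameter less than $R$ in $G$. Also, for every $v\in U$, the set $Y$ of remaining vertices at distance less than $R$ from $v$ contains a reducible set. Otherwise every nonempty subset of $Y$ has cut more than $4$. Contracting $U\setminus Y$ and applying Lemma \ref{lem:trees}(c) would then give a spread path from $v$ to $U\setminus Y$.

We eliminate in rounds. Let $U_t$ and $w_t$ be the remaining set and the weights at the start of round $t$. \emph{Layer $t$} is a maximal family of reducible sets that are pairwise disjoint and non-adjacent in $G$, and we eliminate them one after another. As long as $v$ remains, each round eliminates a vertex within distance $R$ of $v$. So the number of layers and the sizes of the clusters are bounded.

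\subsection{The effective interaction}
For $A$ in layer $t$, let $K_A(\cdot\mid\sigma)$ be the law of the colours on $A$ in the Potts model on $A\cup(V\setminus U_t)$ with boundary condition $\sigma\in[q]^{U_t\setminus A}$. This is defined for every $\sigma$. Indeed, each cluster has at most $4/x$ edges to higher layers, and $4/x<q$ when $B=0$. So we can colour the clusters from the top down, using a random permutation of a proper colouring of each.

\begin{proposition}\label{prop:kernel}
Changing $\sigma$ at one vertex $i$ moves $K_A(\cdot\mid\sigma)$ by at most $w_t(i,A)/8$ in total variation.
\end{proposition}
\begin{proof}
Let $\theta=|B-1|$, $p=q^{-0.9}$ and
\[
L_0=\theta/x,\qquad L_1=320pL_0^2,\qquad L_2=L_1^2/L_0.
\]
If $B<1$, then $L_0=\sqrt{q\ln q}/100$. If $B>1$, then $x<1$ gives $B\le q^{0.01}$, so $L_0\le q^{0.01}\ln q$ and $L_1\le1/4$. In both cases $L_2\le L_1\le L_0$ and $L_2\le q^{-1/4}$.

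A \emph{port} is an edge of $G$ from an eliminated vertex to $U$. It belongs to the cluster of its eliminated end. When $A$ is eliminated, the existing ports split into the set $I$ of those that end in $A$ and the set $O$ of the others. The edges from $A$ to $U\setminus A$ become \emph{new} ports. We keep weights $w_{ef}$ on pairs of distinct ports as follows. Let $s_e=\sum_{g\in I}w_{eg}$ for $e\in O$, and let $s_e=x$ for a new port. Then add $s_es_f/5$ to $w_{ef}$, starting from $0$ if a port is new.

By induction, $w(i,j)$ equals $x\ind\{ij\in E\}$ plus the sum of $w_{ef}$ over the ports $e$ at $i$ and $f$ at $j$. Likewise, $w(i,A)$ is the sum of $s_e$ over the ports at $i$. The weight $w_{ef}$ depends only on the clusters of $e$ and $f$. It is at least $x^2/5$ if these clusters coincide.

Let $\tau$ give each port a colour or the value $0$, which stands for a deleted edge. Let $e^{H(\tau)}$ be the partition function of the eliminated vertices with this boundary condition. Write $\nabla_e^cH=H(\tau_e=c)-H(\tau_e=0)$. Let $h_{ef}=L_1w_{ef}$ for ports of the same cluster, and $h_{ef}=L_2w_{ef}$ otherwise. We prove the following by induction on the eliminations, for all $\tau$:
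\begin{enumerate}[(a)]
\item each eliminated vertex has each colour with probability at most $p$;
\item $|\nabla_e^c\nabla_f^{c'}H|$ is at most $h_{ef}$ if $c=c'$, and at most $p\,h_{ef}$ if $c\ne c'$.
\end{enumerate}
Note that (a) implies $|\nabla_e^cH|\le2\theta p$. Assume (a) and (b), and let $A$ be reducible.

\emph{Step 1.} We claim that, for all $\tau$,
\begin{equation}\label{eq:cross}
|H(\tau_I,\tau_O)-H(\tau_I,0)-H(0,\tau_O)+H(0,0)|\le1+0.02\ln q\cdot\ind\{B<1\}.
\end{equation}
The left side telescopes into second differences over the pairs in $I\times O$, and these pairs have total weight at most $4$. For $B>1$ this gives the bound $4L_1\le1$.

Let $B<1$. For a cluster $C$, let $\omega_C$ be the total weight from one of its ports to the ports of all other clusters. Call $C$ \emph{heavy} if $L_2\omega_C>\theta/q$. Let $m_C$ be the smaller of its numbers of ports in $I$ and in $O$. Counting weight across the cut gives $\sum_Cm_C\omega_C\le8$. So the heavy clusters have $\sum_Cm_C\le8qL_2/\theta$. For each heavy cluster, set the ports in its smaller group to $0$. This changes the left side of \eqref{eq:cross} by at most $64pqL_2=o(1)$.

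After this change, only pairs from different clusters, or from a common cluster that is not heavy, contribute. The former contribute at most $4L_2=o(1)$. Let $e$ be a port of a cluster $C$ that is not heavy, with eliminated end $u$ and $\tau_e=0$. If all ports of other clusters are $0$, the measure is a colour-symmetric one reweighted by at most $4/x$ edges. Then $\Pr[\sigma_u=c]\le2/q$, so $|\nabla_e^cH|\le4\theta/q$. By (b), in general $|\nabla_e^cH|\le5\theta/q$, and hence $\Pr[\sigma_u=c]\le5/q$.

For a second port $f$ with eliminated end $u'$, we have
\[
\exp(\nabla_e^c\nabla_f^{c'}H)=1+\frac{\theta^2\,\mathrm{Cov}(\ind\{\sigma_u=c\},\ind\{\sigma_{u'}=c'\})}{(1-\theta\Pr[\sigma_u=c])(1-\theta\Pr[\sigma_{u'}=c'])}.
\]
So such a pair contributes at most $10\theta^2/q$. There are at most $20/x^2$ of them, and $200L_0^2/q=0.02\ln q$. This proves \eqref{eq:cross}.

\emph{Step 2.} Fix values on $O$ and on the new ports. Compare the law of $\sigma_A$ with the colour-symmetric law obtained when all these values are $0$. There are at most $4/x$ new ports. The product of their edge weights lies in $[1,q^{0.04}]$ if $B>1$. If $B<1$, it is at most $1$ and has mean at least $1/2$ under the symmetric law. Together with \eqref{eq:cross}, this bounds the density by $q^{0.05}$. Hence, for $u,u'\in A$ and $c\ne c'$,
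\begin{equation}\label{eq:marg}
\Pr[\sigma_u=c]\le p,\qquad\Pr[\sigma_u=c,\ \sigma_{u'}=c']\le p^2.
\end{equation}
So (a) holds on $A$. For earlier clusters it follows by conditioning on $\sigma_A$.

\emph{Step 3.} Changing $\tau_e$ from $0$ to $c$ reweights the law of $\sigma_A$ by a factor proportional to $1+\zeta_e$, defined as follows. For a new port at $u\in A$, let $\zeta_e=(B-1)\ind\{\sigma_u=c\}$ and $a_e=\theta=L_0s_e$. For $e\in O$, let
\[
1+\zeta_e=\exp\big(\nabla_e^cH(\sigma_A,\tau_O)-\nabla_e^cH(0,\tau_O)\big),\qquad a_e=\sum\nolimits_{g\in I}h_{eg}\le L_1s_e.
\]
The exponent is at most $4\theta p=o(1)$ in absolute value. So (b) gives $|\zeta_e|\le2\sum_{g\in I}h_{eg}(\ind\{\sigma_g=c\}+p)$, where $\sigma_g$ is the colour of the end of $g$ in $A$.

For both kinds of port, \eqref{eq:marg} gives $\E|\zeta_e|\le4pa_e$. If $\zeta_f$ corresponds to the colour $c'$, it also gives $|\mathrm{Cov}(\zeta_e,\zeta_f)|\le32pa_ea_f$, with an extra factor $p$ if $c\ne c'$. Moreover, $\E|\zeta_e|$ and $\E|\zeta_e\zeta_f|$ are $o(1)$. The new function $H'$ satisfies
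\[
\exp(\nabla_e^c\nabla_f^{c'}H')=\frac{\E[(1+\zeta_e)(1+\zeta_f)\exp(\nabla_e^c\nabla_f^{c'}H)]}{\E[1+\zeta_e]\,\E[1+\zeta_f]},
\]
where the second difference of $H$ is $0$ if a port is new. So the bound in (b) increases by at most $64pa_ea_f$, with an extra factor $p$ if $c\ne c'$. This amount is at most $L_1s_es_f/5$. It is at most $L_2s_es_f/5$ unless both ports are new, in which case they belong to the same cluster. This proves (b) and completes the induction.

Finally, apply Step 3 with $A$ eliminated first in its round. Changing one port from $0$ to a colour moves the law of $\sigma_A$ by at most $5pa_e\le5pL_0s_e$. Changing the colour of $i$ therefore moves it by at most $10pL_0w_t(i,A)\le w_t(i,A)/8$.
\end{proof}

\subsection{Entropy factorisation}
For $A$ in layer $t$, let $M(A,A')=w_t(A,A')/8$ if $A'\ne A$ lies in layer $t$ or higher, and let $M(A,A')=0$ otherwise. The row sums of $M$ are at most $1/2$. Its column sums are bounded, since cuts never increase and there are boundedly many layers. Also, $M$ is block triangular, and its diagonal blocks are symmetric with norm at most $1/2$. Hence the nonnegative matrix $Q=(\mathrm{Id}-M)^{-1}$ has bounded $\ell_2$ operator norm.

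Let $\nu=f\mu$ be a probability measure. For $A$ in layer $t$, let $e_A(\sigma)$ be the total variation distance between $K_A(\cdot\mid\sigma)$ and the law of $\sigma_A$ under $\nu$ given $\sigma_{U_t\setminus A}$.

\begin{lemma}\label{lem:comp}
Let $S$ consist of all clusters below some layer and any clusters of that layer. Fix a configuration $\tau$ outside $S$ with positive probability under $\nu$. There is a coupling $(X,Y)$ of $\nu(\cdot\mid\tau)$ and $\mu(\cdot\mid\tau)$ with
\[
\Pr[X_A\ne Y_A]\le\sum\nolimits_{A'\in S}Q(A,A')\,\E_\nu[e_{A'}\mid\tau]\qquad\text{for all }A\in S.
\]
\end{lemma}
\begin{proof}
Couple the layers from the top down. Given the higher layers, we have two laws for the clusters of $S$ in the current layer. Run the two Gibbs samplers that update one uniformly chosen cluster, with optimally coupled updates. Start them from the product coupling and take a Ces\`aro limit. The limit is a stationary coupling of the two laws. Stationarity and Proposition \ref{prop:kernel} give
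\[
\Pr[X_A\ne Y_A]\le\E_\nu[e_A\mid\tau]+\sum\nolimits_{A'\in S}M(A,A')\Pr[X_{A'}\ne Y_{A'}].
\]
Iterating this inequality proves the lemma.
\end{proof}

Let $\hat A$ be the union of $A$ and the clusters reachable from it by steps to adjacent clusters in lower layers. These blocks have bounded size, and each vertex lies in boundedly many of them. Every edge that leaves $\hat A$ goes to a higher layer than its end in $\hat A$.

There is $c_0=c_0(q,B,\Delta,k)>0$ such that, for every $\sigma$ in the support of $\mu$,
\begin{equation}\label{eq:doeblin}
\mu(\sigma_A=\psi\mid\sigma_{V\setminus\hat A})\ge c_0\qquad\text{whenever }K_A(\psi\mid\sigma)>0.
\end{equation}
For $B>0$ this is clear. For $B=0$, colour $A$ by $\psi$ and recolour the other clusters of $\hat A$ from the top down, as before. The support of $K_A(\cdot\mid\sigma)$ depends only on the higher layers.

Let $\bar e$ be the vector with entries $\|e_A\|_{L^2(\nu)}$. Order the clusters by decreasing layer and apply the chain rule to the relative entropy $\Ent_\mu f$. By \eqref{eq:doeblin}, the conditional laws of $\mu$ that appear have all positive entries at least $c_0$. So each conditional relative entropy is at most $4/c_0$ times the squared total variation distance. Lemma \ref{lem:comp} and Minkowski's inequality give
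\begin{equation}\label{eq:chain}
\Ent_\mu f\le(4/c_0)\,\|Q\bar e\|_2^2.
\end{equation}

Next, let $b_A(\sigma)$ be the total variation distance between $\nu$ and $\mu$, both conditioned on $\sigma_{V\setminus\hat A}$. Let $\bar b$ have entries $\|b_A\|_{L^2(\nu)}$. Fix $A$ in layer $t$ and condition on $\sigma_{U_t\setminus A}$. Let $\tilde\nu$ agree with $\nu$ on $A$ and follow $\mu$ on the lower layers given $\sigma_A$. Let $P$ resample $\hat A$ from $\mu$. We compare the marginals on $A$ along the sequence $\nu,\ \nu P,\ \tilde\nu P,\ \mu$.
\begin{itemize}
\item The first two differ by at most the conditional mean of $b_A$.
\item The middle two differ by at most the probability of a disagreement on a cluster below layer $t$ that is adjacent to $\hat A$. We bound this by Lemma \ref{lem:comp}, with $S$ consisting of the layers below $t$.
\item The last two differ by at most $(1-c_0)e_A$, by \eqref{eq:doeblin} and Doeblin's argument.
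\end{itemize}
The first and the last differ by exactly $e_A$. Rearranging and taking norms, we get
\[
c_0\,\bar e_A\le\bar b_A+\sum\nolimits_{A'\text{ adjacent to }\hat A}\ \sum\nolimits_{A''\text{ below layer }t}Q(A',A'')\,\bar e_{A''}.
\]
Induction over the boundedly many layers gives $\|\bar e\|_2\le C'\|\bar b\|_2$, with $C'$ bounded. By Pinsker's inequality, $\bar b_A^2\le\mu[\Ent_{\hat A}f]$. With \eqref{eq:chain}, this yields a bounded $C''$ such that
\begin{equation}\label{eq:block}
\Ent_\mu f\le C''\sum\nolimits_A\mu[\Ent_{\hat A}f].
\end{equation}

Finally, Glauber dynamics on $\hat A$ is irreducible for every feasible boundary condition. This is clear for $B>0$. For $B=0$, order $\hat A$ by increasing layer, and by a degeneracy order inside each cluster. Each vertex then has at most $q/2+4/x\le q-2$ neighbours that are later in the order or outside $\hat A$. Irreducibility follows by the usual induction \cite{DFFV}, since the first vertex can always move out of the way of its neighbours.

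There are only boundedly many such conditional measures up to isomorphism. Each has a positive log-Sobolev constant, and $\Var_v\sqrt f\le\Ent_vf$. So $\mu[\Ent_{\hat A}f]$ is at most a bounded multiple of $\sum_{v\in\hat A}\mu[\Ent_vf]$. Together with \eqref{eq:block}, this proves Theorem \ref{thm:ent}. \hfill$\square$

\section{Proof of the positive results in Section \ref{sec:intro}}\label{sec:main}

\subsection{Proof of Theorem \ref{thm:saw}}
Contract $\Lambda$ to one vertex, discard the loops, and make this vertex the root. Give it a uniform spin $(g,g',\iota)\in S_q\times S_q\times\{0,1\}$. Let $S_q\times S_q$ act by left multiplication, and let the flip send the spin to $(g',g,1-\iota)$. An edge with end $u\in\Lambda$ has the label $(g\tau_\iota(u),\,g'\tau_{1-\iota}(u))$. All other vertices are as in the proof of Theorem \ref{thm:route}.

The action on the spins $(g,g',\iota)$ is transitive, so this spin is uniform in every state. In each terminal state, couple $X_0$ and $X_1$ so that it takes the values $(g,g',\iota)$ and $(g,g',1-\iota)$ respectively. Apply Lemma \ref{lem:route}. Given $(g,g',\iota)$, the first coordinates of $X_0$ and $X_1$, permuted by $g^{-1}$, form a coupling of $\mu^{\tau_\iota}$ and $\mu^{\tau_{1-\iota}}$.

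The root changes from $X_0$ to $X_1$. So the two configurations can differ at $v$ only if $F_1$ contains a path from $v$ to the root. The theorem follows because $F_1$ is $\bar x$-spread. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:alg}}
We have $\bar xd\le1-\eps^2$, so by \eqref{eq:saw} we may take $\chi=\Delta^k\eps^{-2}$ in Lemma \ref{lem:tail}. Let $\mu'$ be the Potts model with an interaction $B'>0$ between $B$ and $1$.

Let $\mathcal C$ be the family of connected vertex sets of size at most $\ell$, so $|\mathcal C|\le n(e\Delta)^\ell$. Let $P$ resample a uniformly random member of $\mathcal C$ from $\mu'$. For a function $f$, Theorem \ref{thm:route} gives
\[
\Var_{\mu'}f=\tfrac12\E(f(\sigma_0)-f(\sigma_n))^2\le\tfrac n2\sum\nolimits_t\E(f(\sigma_{t-1})-f(\sigma_t))^2.
\]
Except with probability $2ne^{-\ell/(4\chi^2)}$, the configurations $\sigma_{t-1}$ and $\sigma_t$ agree outside some $C\in\mathcal C$. For a fixed $C$, this event contributes at most $4\mu'[\Var_Cf]$, because both configurations have law $\mu'$. Therefore
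\[
\Var_{\mu'}f\le K\langle f,(\mathrm{Id}-P)f\rangle_{\mu'}+\zeta\,\mathrm{osc}(f)^2,\qquad K=2n^2|\mathcal C|,\quad\zeta=n^3e^{-\ell/(4\chi^2)}.
\]
The operator $P$ is positive semidefinite and does not increase oscillation. So $\Var f-\Var Pf\ge\langle f,(\mathrm{Id}-P)f\rangle$, and iteration gives
\begin{equation}\label{eq:weak}
\Var_{\mu'}(P^tf)\le(1-1/K)^t\Var_{\mu'}f+\zeta\,\mathrm{osc}(f)^2.
\end{equation}

Suppose $B>0$. Choose polynomially many interactions $1=B_0,B_1,\dots,B_r=B$, monotonically, with consecutive ratios within a factor $1+1/|E|$ of $1$. Let $\mu_i$ be the corresponding measures. The density $\mu_i/\mu_{i+1}$ is at most $e$. By \eqref{eq:weak}, with $\ell=O(\log(nr/\delta))$, polynomially many steps of $P$ take $\mu_i$ to within $\delta/r$ of $\mu_{i+1}$. Each step takes polynomial time by enumeration. Starting from the uniform measure $\mu_0$, the errors add up to at most $\delta$.

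The ratio $Z(B_{i+1})/Z(B_i)$ is the mean under $\mu_i$ of a variable with values in $[1/e,e]$. The standard product estimator \cite{JVV} therefore gives an FPRAS.

For $B=0$, stop at $B_r=\delta q^{-n}$, which still takes polynomially many stages. Then $Z(0)\le Z(B_r)\le Z(0)+\delta$, and $Z(0)$ is an integer. So we can decide whether $Z(0)=0$. If it is not, $Z(B_r)$ and $\mu_r$ are the required approximations. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:mix}}
By Theorem \ref{thm:ent}, each step of Glauber dynamics multiplies the relative entropy with respect to $\mu$ by at most $1-1/(Cn)$. The initial relative entropy is $O(n)$, so Pinsker's inequality gives the theorem.

We also justify the remark on degeneracy. A subgraph of minimum degree $h>q/2\ge k$ has $\pi(v,k)\ge h(h-1)\cdots(h-k+1)\ge(h/e)^k$. This would force $d\ge q/(2e)>d_c(q,0)$. \hfill$\square$

\section{Proof of the lower bounds}\label{sec:hard}

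For $B<1$ and $\theta=1-B$, summing out the middle vertex of a path of length two gives a ferromagnetic edge with interaction
\begin{equation}\label{eq:series}
B_\star=\frac{B^2+q-1}{2B+q-2}=1+\frac{\theta^2}{q-2\theta},\qquad\text{and }\ln B_\star\ge\frac{\theta^2}q.
\end{equation}

\begin{proposition}\label{prop:trees}
Let $\eps\in(0,1)$ and $q\ge q_0(\eps)$. On the following trees, a boundary condition at arbitrarily large depth keeps an influence of at least $1/2$ on the root:
\begin{enumerate}[(a)]
\item for $B>1$, the $D$-ary tree with $D\ge\max\{2,(1+\eps)d_c\}$;
\item for $B<1$, the $D$-ary tree with $D\ge(1+\eps)d_c^2$ and every edge subdivided once. Its connective constant is $\sqrt D$.
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{eq:series}, (b) reduces to (a). Pin the boundary to colour $1$. The ratio $r$ of the probabilities of colour $1$ and of any other colour follows the recursion
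\[
r\mapsto(1+(B-1)s)^D,\qquad s=\frac{r-1}{r+B+q-2}.
\]
This map is increasing in $B$ for $r\ge1$, so we may assume $B\le q$. If $r\ge q^{1+\eps/2}$, then $s\ge1-2q^{-\eps/2}$, and the image is at least $B^{sD}\ge q^{1+\eps/2}$. So the root has colour $1$ with probability $1-o(1)$. The same applies to colour $2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}
By Petrank \cite{Pet}, there is $\delta_0>0$ such that it is NP-hard to distinguish $3$-colourable graphs with $m$ edges from those in which every $3$-colouring has at least $\delta_0m$ monochromatic edges. Add $q-3$ new vertices. Join each pair of them by $m$ parallel edges, and join each of them to each old vertex $v$ by $\deg v$ parallel edges. The resulting multigraph $H$ has at most $q^2m/2$ edges.

In the first case $H$ is $q$-colourable. In the second, every $q$-colouring of $H$ has at least $\delta_0m$ monochromatic edges. Indeed, we may assume that the new vertices have distinct colours, and then an old vertex that uses one of their colours pays its full degree.

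Let $M=2|E(H)|$ and $\delta=\delta_0/q^2$. By repeating all edges a constant number of times, we may assume that $|V(H)|\ln q\le\theta\delta M/4$. In the second case there are still at least $\delta M$ monochromatic edges.

\subsubsection*{The construction:}
A \emph{cable} consists of $t=\lceil d_c^2\rceil$ parallel paths of length two. By \eqref{eq:series}, it acts as an edge with interaction $B_\star^t\ge q$. The ratio of the second to the first eigenvalue of its transfer matrix is therefore at least $1/3$. A \emph{wire} consists of $\ell$ cables in series, where $\ell=\ell(\eps)$. Its interaction is at least $(q-1)3^{-\ell}\ge\sqrt q$.

Replace each vertex $v$ of $H$ by a \emph{cloud} of $\deg v$ \emph{hubs}. On each cloud put a multigraph of absolutely bounded degree in which every set $X$ of at most half of the hubs has at least $|X|$ outgoing edges. Such expanders can be built in polynomial time \cite{PY}. Replace each expander edge by $16$ parallel wires, which together have an interaction $B_1\ge q^8$. Each edge of $H$ becomes an ordinary edge between the two clouds, so that these edges form a perfect matching of the $M$ hubs. The resulting graph $G$ has bounded degree and $O(M)$ vertices.

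\subsubsection*{The gap:}
Up to an explicit factor, $Z(G)$ equals
\[
Z'=\sum\nolimits_\sigma B^{\mathrm{mono}(\sigma)}B_1^{-\mathrm{cut}(\sigma)}.
\]
Here $\sigma$ colours the hubs, $\mathrm{mono}$ counts the monochromatic matching edges, and $\mathrm{cut}$ counts the bichromatic expander edges. In the first case $Z'\ge1$.

In the second case, let $j$ be the number of hubs that do not have the plurality colour of their cloud. Then $\mathrm{cut}(\sigma)\ge j/2$ and $\mathrm{mono}(\sigma)\ge\delta M-j$. Since $B\le e^{-\theta}$, for large $q$ we get
\[
Z'\le q^{|V(H)|}\sum\nolimits_j\binom Mjq^je^{-\theta(\delta M-j)}q^{-4j}\le q^{|V(H)|}e^{-\theta\delta M}(1+eq^{-3})^M\le e^{-\theta\delta M/2}.
\]

\subsubsection*{The connective constant:}
Let $D_0$ be an absolute bound on the number of cables and matching edges at a hub. For even $k$, a self-avoiding walk of length $k$ enters at most $k/2$ middle vertices of cables. So at most $t^{k/2}$ walks follow any given sequence of cables and matching edges.

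This sequence is forced, except at the first two steps, at the last step and at hubs. Visits to hubs come in groups of at most two, separated by at least $2\ell$ steps. Hence
\[
\pi(v,k)\le t^{k/2}D_0^{k/\ell+5}.
\]
This is at most $((1+\eps)d_c)^k$ once $\ell$ and $k$ are large in terms of $\eps$. So $G\in\cG(\Delta,k,d)$, and Theorem \ref{thm:hard} follows. \hfill$\square$

\end{document}
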